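# Efficiency Limits of Differential Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) usually reserves part of the sample for calibration. Differential CP, introduced by Wu et al. (2026), instead trains a differentially private learner on all the data and calibrates on the same data at a corrected level. We determine how short its prediction sets can be when the learner, the score and the privacy budget are chosen optimally. At a fixed budget we find the exact limiting size. For Gaussian errors, 90% coverage and $(\varepsilon,\delta)=(1,0)$, it is 13% above the limit of split CP. We then study Gaussian linear regression with $n$ observations, $d$ covariates and $\delta\le 1/n$. The minimax excess length of differential CP has order $(d/n)^{2/3}$ over budgets $\varepsilon\le1$, and order $d/n+(\min\{d,\sqrt{\log n}\}/n)^{2/3}$ over all budgets. Split CP attains $d/n$. In fixed dimension, no choice of $\delta$ and no $f$-DP accounting improves on $n^{-2/3}$. Differential CP therefore needs at least order $n^{3/2}$ observations to match what splitting achieves with $n$.

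## 1 Introduction

A prediction set is useful when it is both reliable and small. Conformal prediction (CP) supplies reliability for any learning algorithm (Vovk et al., 2005). Its most common form, split CP, does so by withholding part of the sample from training. It is natural to expect that a method which uses every observation for both training and calibration will give smaller sets.

Differential privacy (DP) makes such reuse possible. The output of a private learner has nearly the same law whether or not the test point joins the training data (Dwork and Roth, 2014). In-sample miscoverage $e^{-\varepsilon}(\alpha-\delta)$ then implies out-of-sample miscoverage at most $\alpha$. The same type of correction appears in post-selection inference (Zrnic and Jordan, 2023; Hegazy et al., 2025).

This paper asks how much efficiency this reuse can deliver. Angelopoulos et al. (2022) privatize the calibration step of split CP. Wu et al. (2026) propose differential CP, and a fully private version called DPCP, to remove the cost of splitting. They bound the distance to a full-data oracle interval when $\varepsilon\to0$ and the scores are approximately i.i.d. They also ask whether sharper bounds or other privacy notions would improve their results. Cho and Awan (2026) find the sharp coverage guarantee implied by DP alone. Set size has been studied for split CP (Le Bars and Humbert, 2025) and for replicable calibration (Papamichalis et al., 2026). We know of no earlier lower bound on the size of differential CP sets that holds for all learners and scores.

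Such a bound cannot be read off from the corrected level. A learner that does not overfit wastes the correction, but one that overfits by the full factor $e^\varepsilon$ has nominal coverage. Our contributions allow for both kinds.

- We give a lower bound on expected size that holds for every sample size, learner and score. It is asymptotically attained for each data distribution.

- For $\varepsilon\le1$ and $\delta\le1/n$, we find the minimax excess length in Gaussian linear regression. Its best value has order $(d/n)^{2/3}$, whereas split CP attains $d/n$.

- We find the minimax rate over all $\varepsilon$. For $d\gg\sqrt{\log n}$, it is attained by a learner that memorizes on purpose. A separate argument shows that such learners cannot beat $n^{-2/3}(\log n)^{1/3}$, even when they know the distribution.

- We show that the $n^{-2/3}$ barrier holds for every $\delta$ and every $f$-DP guarantee.

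Section 2 fixes notation, and Section 3 describes the problem and two learners. Section 4 states the results, Section 5 evaluates the limiting size numerically, and Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2 Preliminaries

We recall split CP in Section 2.1 and DP in Section 2.2. Throughout, $\alpha\in(0,1/2)$ is fixed and $\Lambda=\sqrt{\log n}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, and "$n$ large" means $n\ge n_0(\alpha)$.

### 2.1 Split Conformal Prediction

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d. from a law $P$ on $\mathbb R^d\times\mathbb R$, and let $\mathcal D_m=\{Z_1,\dots,Z_m\}$. A *learner* $\mathcal A$ maps finite multisets of points to a random output $\omega$ in an arbitrary measurable space. A *score* is a measurable real function $R(z,\omega)$.

Split CP trains on $n_1=\lfloor n/2\rfloor$ points and scores the other $n_2=n-n_1$. It retains each $y$ whose score is at most the $\lfloor\alpha(n_2+1)\rfloor$-th largest of these scores. Its coverage is at least $1-\alpha$ for every $P$.

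### 2.2 Differential Privacy

As in Wu et al. (2026), two datasets are adjacent if one is obtained from the other by adding a point. A learner is $(\varepsilon,\delta)$-DP if
$$\Pr(\mathcal A(\mathcal D)\in E)\le e^\varepsilon\Pr(\mathcal A(\mathcal D')\in E)+\delta$$
for all adjacent $\mathcal D,\mathcal D'$ and all events $E$. We take $\varepsilon\ge0$ and $0\le\delta<\alpha$.

More generally, let $f$ be a symmetric trade-off function: convex, continuous and nonincreasing on $[0,1]$, with $0\le f(u)\le1-u$ and $f=f^{-1}$. A learner is $f$-DP if every test between its outputs on adjacent datasets with type I error $u$ has type II error at least $f(u)$ (Dong et al., 2022). The trade-off function of $(\varepsilon,\delta)$-DP is
$$f_{\varepsilon,\delta}(u)=\max\{0,\;1-\delta-e^\varepsilon u,\;e^{-\varepsilon}(1-\delta-u)\}.\tag{1}$$

## 3 Differential Conformal Prediction with Optimized Learners

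Section 3.1 defines the efficiency criterion. Sections 3.2 and 3.3 give the two learners that attain the minimax rates.

### 3.1 Problem Setup

Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and put $\omega=\mathcal A(\mathcal D_n)$ and $R_i=R(Z_i,\omega)$. The differential CP set is
$$\hat C=\{z:R(z,\omega)\le\hat q\},\qquad a=e^{-\varepsilon}(\alpha-\delta),\qquad j=\lfloor a(n+1)\rfloor,\tag{2}$$
where $\hat q$ is the $j$-th largest of $R_1,\dots,R_n$, and $\hat q=\infty$ if $j=0$. The prediction set at $x$ is the section of $\hat C$ at $x$. Its expected length is $\mathbb E\nu(\hat C)$, where $\nu=P_X\times\mathrm{Lebesgue}$.

We use two laws for $(Z_1,\dots,Z_{n+1},\omega)$. Under $\mathbb P_0$, the actual law, $\omega=\mathcal A(\mathcal D_n)$. Under $\mathbb P_1$, the oracle law, $\omega=\mathcal A(\mathcal D_{n+1})$. Privacy gives
$$\mathbb P_0(E)\le e^\varepsilon\mathbb P_1(E)+\delta,\qquad \mathbb P_1(E)\le e^\varepsilon\mathbb P_0(E)+\delta.\tag{3}$$
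Both inequalities also hold conditionally on any information about $Z_1,\dots,Z_{n+1}$.

Call an index $i\le n+1$ *exposed* if fewer than $j$ of the other $n$ scores are at least $R_i$. At most $j$ indices are exposed, and $\mathrm{Miss}=\{Z_{n+1}\notin\hat C\}$ is the event that $n+1$ is exposed. The law $\mathbb P_1$ is invariant under permutations of the points. Hence, for every permutation-invariant event $H$,
$$\mathbb P_1(\mathrm{Miss}\cap H)\le\frac{j}{n+1}\mathbb P_1(H)\le a\,\mathbb P_1(H).\tag{4}$$
Together, (3) and (4) give $\mathbb P_0(\mathrm{Miss})\le\alpha$. This is the validity argument of Wu et al. (2026) and Cho and Awan (2026).

For rates of convergence we use the model
$$P_\beta:\quad X\sim N(0,I_d),\quad Y=\beta^\top X+\xi,\quad \|\beta\|\le1,\quad 1\le d\le n,\tag{5}$$
where $\xi\sim N(0,1)$ is independent of $X$. Let $Q(t)=\Pr(|\xi|>t)$ and $z_\alpha=Q^{-1}(\alpha)$. The shortest set with coverage $1-\alpha$ is $C_\beta=\{|y-\beta^\top x|\le z_\alpha\}$. Define the excess length and its minimax value by
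$$\Delta(\beta)=\mathbb E_\beta\,\nu(\hat C)-2z_\alpha,\qquad \Delta_{n,d}(\varepsilon,\delta)=\inf_{\mathcal A,R}\ \sup_{\|\beta\|\le1}\Delta(\beta).$$
The infimum is over all $(\varepsilon,\delta)$-DP learners and all scores, which may depend on $n$, $d$ and $\alpha$.

### 3.2 A Learner for Small Budgets

The first learner is the exponential mechanism (McSherry and Talwar, 2007) applied to regression depth (Rousseeuw and Hubert, 1999). Depth has been used for private regression before, for example by Cumings-Menon (2022).

**Algorithm 1 (private regression).** Input: a dataset $\mathcal D$ and a budget $\varepsilon$.

1. With $\operatorname{sgn}(0)=1$, set $\Psi(b)=\sup_{\|v\|=1}\sum_{(x,y)\in\mathcal D}\operatorname{sgn}(v^\top x)\operatorname{sgn}(y-b^\top x)$.
2. Return $b$ drawn from the unit ball with density proportional to $\exp(-\varepsilon\Psi(b)/2)$.

The score is the absolute residual $|y-b^\top x|$.

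### 3.3 A Learner for Large Budgets

The second learner cancels the correction by overfitting. It marks small cells around training covariates and widens the interval on marked cells. Random false marks provide privacy. It leaves $j+O(1)$ of the large residuals unmarked, which keeps the threshold more stable than independent marking would.

For $n$ large, set
$$j=\big\lceil(n/\Lambda)^{1/3}\big\rceil,\quad \delta=\frac1n,\quad \rho=e^{-\varepsilon}=\frac{j}{(\alpha-\delta)(n+1)},\quad \rho_2=\frac{j}{(\alpha-\delta)(n_2+1)}.\tag{6}$$
This $j$ agrees with the rank in (2). Let $K=\lceil(j+1)/\rho_2\rceil-1$ and $F=K-j+1$, so that $K<n_2$ and $F\asymp n$.

For $k\ge F$ and $t>0$, let $\mu_k$ be the law on subsets $S$ of a $k$-element set given by
$$\mu_k(S)=\frac{t^{|S|}\mathbf 1\{|S|\le F\}}{N_k},\qquad N_k=\sum_{i\le F}\binom ki t^i.$$
Choose $t$ so that $N_{K+1}/N_K=1/\rho_2$. Define
$$\kappa=2\rho^2\Big(1+t+\frac{2e^2n_1t}{F}\Big),\qquad B_s=\binom{n+s}{n_1}N_{K+s},\qquad \pi_s=(1-\rho)\,2^{\min(s,0)}\rho^s\frac{B_s}{B_0}$$
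for integers $s>-j$, and put $\pi_s=0$ for $s\le-j$. Lemma 13 shows that $t$ exists and that $\kappa$ and $\pi_s$ are probabilities. Partition $\mathbb R^d$ into $n^2$ cells of equal standard Gaussian measure.

**Algorithm 2 (controlled memorization).** Input: a dataset $\mathcal D$ of any size $n+s$.

1. With probability $1-\pi_s$, return $\bot$.
2. Draw a uniform subset $S_1\subset\mathcal D$ of size $n_1$. Obtain $b$ by running Algorithm 1 on $S_1$ with budget 1.
3. Let $O$ be the $K+s$ points of $\mathcal D\setminus S_1$ with the largest residuals $|y-b^\top x|$, breaking ties by a fixed order. Draw $S\subset O$ from $\mu_{K+s}$.
4. Mark each cell that contains a covariate from $S_1\cup S$. Mark every other cell independently with probability $\kappa$.
5. Return $b$ and the set $T$ of marked cells.

The score is $(|y-b^\top x|-5\Lambda)_+$ on marked cells and $|y-b^\top x|$ elsewhere. On the output $\bot$ it is $|y|$. The prediction sets are always intervals.

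## 4 Theoretical Guarantees

We first verify that both learners are private. We then give the exact limiting size, followed by the minimax rates. Auxiliary results are in Appendix A, and the statements of this section are proved in Appendix B.

### 4.1 Privacy Guarantee

**Theorem 1.** *Algorithm 1 is $(\varepsilon,0)$-DP. For $n$ large, Algorithm 2 is $(\varepsilon,\delta)$-DP with the parameters in (6).*

By Section 3.1, both learners therefore give coverage at least $1-\alpha$ for every $P$.

### 4.2 The Exact Limiting Size

Without privacy, the smallest valid set is a level set of the conditional density (Lei and Wasserman, 2014). The corresponding problem for differential CP is
$$V_{\varepsilon,\delta}(P)=\inf\Big\{\int u\,d\nu\ :\ 0\le u\le1,\ \int f_{\varepsilon,\delta}(u)\,dP\le e^{-\varepsilon}(\alpha-\delta)\Big\},\tag{7}$$
where $u(z)$ stands for the probability that $z$ belongs to the set.

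**Theorem 2.** *Suppose that $Y$ has a conditional Lebesgue density given $X$, and that $\mathbb EY^2<\infty$.*

1. *For every $n$, every $(\varepsilon,\delta)$-DP learner and every score, $\mathbb E\nu(\hat C)\ge V_{\varepsilon,\delta}(P)$.*
2. *There are $(\varepsilon,\delta)$-DP learners and scores, depending on $P$, for which $\mathbb E\nu(\hat C)\to V_{\varepsilon,\delta}(P)$ as $n\to\infty$.*

**Corollary 3.** *In model (5), let $\varepsilon>0$ and let $r$ solve*
$$Q(r)+e^\varepsilon Q\big(\sqrt{r^2+4\varepsilon}\big)=(1+e^{-\varepsilon})\alpha.$$
*Then*
$$V_{\varepsilon,0}(P_\beta)=2r+\frac{2\big(\sqrt{r^2+4\varepsilon}-r\big)}{1+e^\varepsilon}>2z_\alpha.$$

At a fixed budget, the loss thus persists with unlimited data and full knowledge of $P_\beta$. To cover its own outliers, a private learner must also cover some outlying points that it has never seen.

**Remark.** The limit also applies to accurate private thresholds, as sought in DPCP, with $(\varepsilon,\delta)$ the training budget. Suppose that a threshold leaves at most $(a+o(1))n$ training scores above it with probability $1-o(1)$, uniformly over score vectors. With that conditional probability, its set contains the set (2) for a rank $(a+o(1))n$. The value of (7) is convex, hence continuous, in the constraint level. The proof of part 1 then gives $\liminf\mathbb E\nu(\hat C)\ge V_{\varepsilon,\delta}(P)$.

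### 4.3 Efficiency Analysis

By Corollary 3, the budget must vary with $n$ for the excess length to vanish. We begin with small budgets.

**Theorem 4.** *In model (5), for $n$ large, $\varepsilon\le1$ and $\delta\le1/n$,*
$$\Delta_{n,d}(\varepsilon,\delta)\asymp\varepsilon+\frac dn+\min\Big\{1,\frac{d}{n\varepsilon}\Big\}^2.$$
*Algorithm 1 attains this rate, and $\inf_{\varepsilon\le1}\Delta_{n,d}(\varepsilon,\delta)\asymp(d/n)^{2/3}$. Split CP with the same learner has excess length*
$$O\Big(\frac dn+\min\Big\{1,\frac{d}{n\varepsilon}\Big\}^2\Big).$$

In this range, reusing the data gains at most a constant factor over splitting. It loses an unbounded factor once $\varepsilon\gg(d/n)^{2/3}$. The next theorem removes the restriction on $\varepsilon$.

**Theorem 5.** *In model (5), for $n$ large,*
$$\inf_{\varepsilon\ge0,\ \delta\le1/n}\Delta_{n,d}(\varepsilon,\delta)\asymp\frac dn+\Big(\frac{\min\{d,\sqrt{\log n}\}}{n}\Big)^{2/3}.$$
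*Algorithm 1 attains this rate when $d\le\sqrt{\log n}$, and Algorithm 2 attains it otherwise. Moreover, $\Delta_{n,d}(\varepsilon,\delta)\gtrsim n^{-2/3}$ for every $\varepsilon\ge0$ and every $\delta\in[0,\alpha)$.*

The exponent $2/3$ arises twice, for different reasons. At small budgets, the correction costs $\varepsilon$ and private estimation costs $(d/(n\varepsilon))^2$. At large budgets, false marks cost $j\Lambda/n$ and the fluctuation of the threshold costs $j^{-2}$.

Finer accounting does not remove the barrier. For an $f$-DP learner, calibration at level $a$ certifies coverage $f(a)$, and Cho and Awan (2026) show that this transfer is sharp.

**Corollary 6.** *Let $\mathcal A$ be $f$-DP for a symmetric trade-off function $f$, which may depend on $n$. Form the set (2) with any level $a$ such that $f(a)\ge1-\alpha$. Then, in model (5) and for $n$ large, $\sup_\beta\Delta(\beta)\gtrsim n^{-2/3}$.*

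This covers Gaussian DP. It also covers Rényi and concentrated DP through the trade-off functions that they imply.

## 5 Numerical Study

Table 1 evaluates Corollary 3 at $\alpha=0.1$; no simulation is involved. The second row is $Q^{-1}(e^{-\varepsilon}\alpha)/z_\alpha$, the limit for the residual score under the true $\beta$.

**Table 1.** Limiting expected length divided by the optimal length $2z_\alpha$, for $\delta=0$.

| $\varepsilon$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Differential CP, best learner and score | 1.03 | 1.10 | 1.13 | 1.10 | 1.03 |
| Differential CP, true regression function | 1.03 | 1.14 | 1.27 | 1.50 | 1.89 |
| Split CP with Algorithm 1 | 1.00 | 1.00 | 1.00 | 1.00 | 1.00 |

Overfitting recovers much of the loss at large budgets, but never all of it. At $\varepsilon=0.1$ the unavoidable loss is about 3%. Our results therefore do not conflict with the finite-sample gains that Wu et al. (2026) report at such budgets.

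## 6 Discussion

Differential CP replaces the cost of splitting with the cost of a worst-case correction. In Gaussian regression of fixed dimension, the second cost is polynomially larger, whatever the learner, score and budget. The validity argument uses only the first inequality in (3), while the barrier also uses the second.

The bounds concern calibration at the level certified by the privacy parameters alone. They do not apply to mechanism-specific analyses such as that of Cho and Awan (2026), or to the local-sensitivity refinement suggested by Wu et al. (2026). The finite-sample rates are for the exact empirical quantile, in both differential and split CP.

Our learners serve to show that the bounds are sharp. We do not claim that they are computationally efficient, and Algorithm 2, with $\varepsilon\approx\frac23\log n$, offers little real privacy. The sharp dependence on $d$ when $\delta\gg1/n$ remains open.

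## Appendix A: Auxiliary Results

### A.1 Statements

Lemmas 7–10 concern an arbitrary $(\varepsilon,\delta)$-DP learner and score in model (5). We write $\Delta=\Delta(\beta)$ and assume that it is finite, so $j\ge1$. Let $\varphi$ be the standard normal density, $\lambda=\varphi(z_\alpha)$ and $p_\beta(x,y)=\varphi(y-\beta^\top x)$. Let $M=1-P_\beta(\hat C)$. For a set $A$, define
$$\ell_\beta(A)=\int_{A\triangle C_\beta}|p_\beta-\lambda|\,d\nu=\lambda\big(\nu(A)-2z_\alpha\big)-P_\beta(A)+1-\alpha.\tag{8}$$

**Lemma 7.**

- *(a) $\lambda\Delta=\mathbb E\ell_\beta(\hat C)+(\alpha-\mathbb EM)$, and both terms are nonnegative.*
- *(b) $\mathbb E(M-\alpha)^2\lesssim\Delta$.*
- *(c) If $A\subset A'$, then $\ell_\beta(A)+\ell_{\beta'}(A')\gtrsim\|\beta-\beta'\|^2$ for all $\beta,\beta'$ in the unit ball.*

**Lemma 8.** *For every $\beta$, $\Delta\gtrsim\delta+\varepsilon$ if $\varepsilon\le1$, and $\Delta\gtrsim\delta+\sqrt\varepsilon\,e^{-\varepsilon}$ if $\varepsilon>1$.*

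**Lemma 9.** *For all $\varepsilon$ and $\delta$, $\sup_\beta\Delta(\beta)\gtrsim d/n$. If $\varepsilon\le1$, then also*
$$\sup_\beta\Delta(\beta)\gtrsim\min\Big\{1,\frac{d}{n(\varepsilon+\delta\sqrt d)}\Big\}^2.$$

**Lemma 10.** *If $\varepsilon>1$ and $n$ is large, then $\Delta\gtrsim(\Lambda/n)^{2/3}$ for every $\beta$ and every $\delta$.*

The remaining lemmas are used for the upper bounds.

**Lemma 11.** *On $n$ points from $P_\beta$, Algorithm 1 satisfies $\mathbb E\|b-\beta\|^2\lesssim d/n+\min\{1,d/(n\varepsilon)\}^2$.*

**Lemma 12.** *Let $U\in(0,1]$ be random and $v=\mathbb EU\cdot\mathbb E(1/U)-1$. Then*
$$\mathbb EQ^{-1}(U)-z_\alpha\lesssim\frac{|\mathbb EU-\alpha|+v}{\mathbb EU}.$$

**Lemma 13.** *For $n$ large, the parameter $t$ of Section 3.3 exists. Let $G=F-|S|$ with $S\sim\mu_K$. Then:*

- *(a) $\mathbb E[(K+1)/(j+G)]=1/\rho_2$, $\ \mathbb EG^2\lesssim1$, $\ t\asymp1/\rho$ and $\kappa\asymp\rho$;*
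- *(b) $\pi_s\le(1-\rho)2^{\min(s,0)}$ for all $s$;*
- *(c) $\mu_k(|S|<F/2)\le1/n$ for all $k\ge F$.*

### A.2 Proofs

**Proof of Lemma 7.** Part (a) follows from (8) and $\mathbb EM\le\alpha$.

For (b), note that $P_\beta(|p_\beta-\lambda|\le h)\le c_1h$ for all $h>0$ and some constant $c_1$. Let $m=P_\beta(\hat C\triangle C_\beta)$, so $m\ge|M-\alpha|$. At least half of this mass has $|p_\beta-\lambda|\ge m/(2c_1)$. Since $p_\beta\le1$, we get $\ell_\beta(\hat C)\ge m^2/(4c_1)$. Now apply (a).

For (c), every point lies outside $A$ or inside $A'$. Hence
$$\ell_\beta(A)+\ell_{\beta'}(A')\ge\int_{C_\beta\setminus C_{\beta'}}\min\{p_\beta-\lambda,\ \lambda-p_{\beta'}\}\,d\nu.$$
Fix $x$ and put $h=\min\{|(\beta-\beta')^\top x|,z_\alpha\}$. Take $y$ on the side of $\beta^\top x$ facing away from $\beta'^\top x$, at a distance between $z_\alpha-2h/3$ and $z_\alpha-h/3$. Its distance from $\beta'^\top x$ is at least $z_\alpha+h/3$, so the integrand is $\gtrsim h$. The integral is therefore $\gtrsim\mathbb Eh^2\gtrsim\|\beta-\beta'\|^2$, because $\|\beta-\beta'\|\le2$. ∎

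**Proof of Lemma 8.** Let $u(z)=\mathbb P_0(z\in\hat C)$. Apply (3) to Miss and its complement, conditionally on $Z_{n+1}=z$. This gives $\mathbb P_1(\mathrm{Miss}\mid Z_{n+1}=z)\ge f_{\varepsilon,\delta}(u(z))$. By (4),
$$\int f_{\varepsilon,\delta}(u)\,dP\le a.\tag{9}$$
This step holds for every $P$. Define
$$g(u)=e^\varepsilon f_{\varepsilon,\delta}(u)-(1-\delta-u)=\max\big\{0,\ u-1+\delta,\ (e^\varepsilon-1)\big(1-\delta-(e^\varepsilon+1)u\big)\big\}.$$
Then (9) says that $\alpha-\mathbb EM\ge\int g(u)\,dP_\beta$. By Lemma 7(a),
$$\lambda\Delta\ge\int\big\{|p_\beta-\lambda|\,|u-\mathbf 1_{C_\beta}|+p_\beta\,g(u)\big\}\,d\nu.$$

Where $|y-\beta^\top x|\le z_\alpha/2$, the integrand is at least $(p_\beta-\lambda)\delta$. So $\Delta\gtrsim\delta$.

Where $p_\beta\le\lambda/2$, either $u\ge e^{-\varepsilon}/8$ or $g(u)\ge(e^\varepsilon-1)/4$. There the integrand is at least
$$\min\{\lambda e^{-\varepsilon}/16,\ p_\beta(e^\varepsilon-1)/4\}.$$
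Let $t_0>0$ satisfy $\varphi(t_0)=\lambda/2$, and integrate over $t_0\le y-\beta^\top x\le t_0+\max(1,\sqrt\varepsilon)$. On this region $p_\beta\gtrsim e^{-\max(1,\varepsilon)}$, which gives both claims. ∎

**Proof of Lemma 9.**

*Step 1: A private estimator.* The threshold $\hat q$ is not private, so we build an estimator from $\omega$ alone. Put
$$L_\beta(\omega)=\inf_q\ell_\beta(\{R(\cdot,\omega)\le q\}).$$
This is measurable, since it suffices to use rational $q$ and the point at which the sublevel sets acquire infinite measure.

Let $\hat\beta$ minimize $L_b(\omega)$ over $b$ in a finite $\eta$-net of the unit ball. By (8) and Pinsker's inequality, $L_b$ is 1-Lipschitz in $b$, so $L_{\hat\beta}\le L_\beta+\eta$. Any two sublevel sets are nested. Lemma 7(c) therefore gives
$$\|\hat\beta-\beta\|^2\lesssim L_\beta+L_{\hat\beta}\le2\ell_\beta(\hat C)+\eta.$$
Thus $\hat\beta$ is $(\varepsilon,\delta)$-DP with mean squared error $\lesssim\Delta(\beta)+\eta$, and $\eta>0$ is arbitrary.

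*Step 2: The estimation bound.* We combine the van Trees identity (Gill and Levit, 1995) with the standard fingerprinting argument (Bun et al., 2014; Cai et al., 2021). For $r\le1$, draw $\beta$ from the density
$$w(\beta)\propto\prod_k\cos^2\!\big(\pi\sqrt d\,\beta_k/(2r)\big)\quad\text{on }[-r/\sqrt d,\,r/\sqrt d]^d.$$
Then $\mathbb E\|\nabla\log w\|^2=\pi^2d^2/r^2$. Project $\hat\beta$ onto this cube, which can only reduce its error. Put $s^2=\mathbb E\|\hat\beta-\beta\|^2$ and $\Xi=\xi_n\langle\hat\beta-\beta,X_n\rangle$. Integration by parts gives
$$d=\mathbb E\Big\langle\hat\beta-\beta,\ \nabla\log w(\beta)+\sum_{i\le n}\xi_iX_i\Big\rangle\le\frac{\pi ds}{r}+n\,\mathbb E\Xi.\tag{10}$$
By Cauchy–Schwarz, $n\mathbb E\Xi\le s\sqrt{nd}$. Taking $r=1$ gives $s^2\gtrsim d/n$.

Now let $\varepsilon\le1$. Define $\Xi'$ like $\Xi$, but with $\hat\beta$ computed from $\mathcal A(\mathcal D_{n-1})$. By independence, $\mathbb E\Xi'_+=\mathbb E\Xi'_-\le r$. Given $\beta$ and the data, both $|\Xi|$ and $|\Xi'|$ are at most $2r|\xi_n|\|X_n\|$, whose mean is at most $2r\sqrt d$. Privacy therefore gives
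$$\mathbb E\Xi_+\le e^\varepsilon\mathbb E\Xi'_++2\delta r\sqrt d,\qquad \mathbb E\Xi_-\ge e^{-\varepsilon}\mathbb E\Xi'_--2\delta r\sqrt d.$$
Hence $\mathbb E\Xi\le4r(\varepsilon+\delta\sqrt d)$. With $r=\min\{1,\,d/(8n(\varepsilon+\delta\sqrt d))\}$, (10) gives $s\ge r/(2\pi)$. ∎

**Proof of Lemma 10.** The idea is to add an uncovered point to the data and then delete a memorized one. This lowers $M$ by order $1/j$, and privacy forces the resulting configuration to occur with non-negligible probability.

Suppose that $\Delta\le\eta(\Lambda/n)^{2/3}$ for a small constant $\eta\le1$. By Lemma 8, $\delta\lesssim\Delta$ and $\sqrt\varepsilon e^{-\varepsilon}\lesssim\Delta$. For $n$ large this forces $\varepsilon\ge\frac12\log n$, and then $e^{-\varepsilon}\lesssim\Delta/\Lambda$. Consequently
$$j\lesssim n\Delta/\Lambda\le n^{1/3},\qquad j^2\Delta\lesssim\eta^3,\qquad e^\varepsilon j/(n+1)\le\alpha.\tag{11}$$

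*Step 1: Under $\mathbb P_1$ there are usually $j$ extreme points.* Let $U_i=P_\beta\{z:R(z,\omega)>R_i\}$. Then $M$ is the $j$-th smallest of $U_1,\dots,U_n$. Put $\gamma=\alpha/(8j)$, and call $i$ *extreme* if $U_i\le\alpha-\gamma$. Let $H_1$ be the event that at least $j$ of the $n+1$ indices are extreme. Let $E$ be the event that $n+1$ is both exposed and extreme.

Under $\mathbb P_0$, given $(\mathcal D_n,\omega)$, each condition in $E$ places $R_{n+1}$ in an upper half-line. The first has probability $M$. The second has probability at least $\alpha-\gamma$, even if the score has atoms. By Lemma 7(b),
$$\mathbb P_0(E)\ge\mathbb E\min(M,\alpha-\gamma)\ge\alpha-\gamma-O(\sqrt\Delta).$$
At most $j$ indices are both exposed and extreme, and at most $j-1$ are on $H_1^c$. By exchangeability, $\mathbb P_1(E)\le(j-\mathbb P_1(H_1^c))/(n+1)$. Now (3) and (11) give
$$\alpha-\gamma-O(\sqrt\Delta)\le\alpha\big(1-\mathbb P_1(H_1^c)/j\big)+\delta.$$
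Hence $\mathbb P_1(H_1^c)\le1/8+O(j\sqrt\Delta)\le1/4$ when $\eta$ is small.

*Step 2: Under $\mathbb P_1$ many outliers are memorized.* The region $z_\alpha+1\le y-\beta^\top x\le\Lambda/2$ contains at least $\Lambda^2/4$ disjoint slabs of width $1/\Lambda$. By Lemma 7(a), the expected $\nu$-measure of $\hat C$ in this region is $O(\Delta)$. So some slab $L$ has $\mathbb E\nu(\hat C\cap L)\lesssim\Delta/\Lambda^2$. The density $p_\beta$ varies by a factor of at most $e^{1/2}$ on $L$. Thus, for a constant $c_2$,
$$\mathbb E\,P_\beta(\hat C\mid L)\le c_2\Delta/\Lambda,\qquad P_\beta(L)\ge\varphi(\Lambda/2)/\Lambda\ge n^{-1/4}.$$

Put $\theta=16c_2\Delta/(\alpha\Lambda)$ and
$$\Gamma_\omega=\big\{z\in L:\ P_\beta\big(R(\cdot,\omega)\le R(z,\omega)\mid L\big)\le\theta\big\}.$$
For every $\omega$ we have $P_\beta(\Gamma_\omega\mid L)\le\theta$. Let $H_2$ be the event that at least $nP_\beta(L)/2$ of the $n+1$ points lie in $\Gamma_\omega$.

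By Markov's inequality, $P_\beta(\hat C\mid L)\le\theta$ with $\mathbb P_0$-probability at least $1-\alpha/16$. In that case $\hat C\cap L\subset\Gamma_\omega$. Fewer than $j$ training points lie outside $\hat C$, and $j=o(nP_\beta(L))$. Chebyshev's inequality for the number of training points in $L$ gives $\mathbb P_0(H_2^c)\le\alpha/16+o(1)$. By Lemma 7(a), (3) and (4),
$$\alpha-\lambda\Delta-\mathbb P_0(H_2^c)\le\mathbb P_0(\mathrm{Miss}\cap H_2)\le\alpha\,\mathbb P_1(H_2)+\delta.$$
So $\mathbb P_1(H_2)\ge3/4$ for $n$ large.

*Step 3: Deleting a memorized point.* We have $\mathbb P_1(H_1\cap H_2)\ge1/2$. On this event, at least $nP_\beta(L)/2-j\ge(n+1)P_\beta(L)/3$ indices $i$ have two properties: $Z_i\in\Gamma_\omega$, and $j$ extreme indices remain after $i$ is deleted. By exchangeability,
$$\mathbb P_1\big(Z_{n+1}\in\Gamma_\omega,\ M\le\alpha-\gamma\mid Z_{n+1}\in L\big)\ge1/6.$$
Under $\mathbb P_0$, the point $Z_{n+1}$ is independent of $(\mathcal D_n,\omega)$. The second inequality in (3) therefore gives
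$$1/6\le e^\varepsilon\theta\,\mathbb P_0(M\le\alpha-\gamma)+\delta.$$
By Lemma 7(b), $\mathbb P_0(M\le\alpha-\gamma)\lesssim j^2\Delta$. Using (11) and $\delta=o(1)$,
$$1\lesssim\frac nj\cdot\frac\Delta\Lambda\cdot j^2\Delta\lesssim\frac{n^2\Delta^3}{\Lambda^2}\le\eta^3.$$
This is false when $\eta$ is small. ∎

**Proof of Lemma 11.** Standard Gaussians with correlation $c$ have sign correlation $\frac2\pi\arcsin c$. The population version of $\Psi(b)/n$ is therefore $h(b)=\frac2\pi\arctan\|b-\beta\|$. On the unit ball, $\|b-\beta\|/3\le h(b)\le\|b-\beta\|$.

Let $W=\sup_b|\Psi(b)/n-h(b)|$. The sign products form a class of VC dimension $O(d)$. A class of VC dimension $D$ has expected uniform deviation $O(\sqrt{D/n})$ (Vershynin, 2018, Theorem 8.3.23). The Efron–Stein inequality bounds the variance of this deviation by $O(1/n)$. So $\mathbb EW^2\lesssim d/n$.

Fix the data and put $r=W+d/(n\varepsilon)$. We claim that $\mathbb E[\|b-\beta\|^2\mid\mathcal D_n]\lesssim\min(1,r^2)$, which proves the lemma. The claim is trivial if $r\ge1$.

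If $r<1$, the ball of radius $r$ centered at $(1-r)\beta$ lies in the unit ball, and $\Psi\le3nr$ on it. On the shell $kr\le\|b-\beta\|<(k+1)r$ we have $\Psi\ge nr(k/3-1)$. Compare volumes and use $n\varepsilon r\ge d$. For $k\ge36$, the shell has probability at most
$$\big((k+1)e^{2-k/6}\big)^d\le(k+1)e^{2-k/6}.$$
Summing over $k$ proves the claim. ∎

**Proof of Lemma 12.** For some constant $c$ and all $u\in(0,1]$,
$$Q^{-1}(u)\le z_\alpha-\frac{u-\alpha}{2\lambda}+c\,\frac{(u-\alpha)^2}{u}.$$
This follows from Taylor's theorem on $[\alpha/2,1]$, and from $Q^{-1}(u)\le1/u$ below $\alpha/2$. Take expectations and use
$$\mathbb E\frac{(U-\alpha)^2}{U}=\frac{(\mathbb EU-\alpha)^2+\alpha^2v}{\mathbb EU}.\qquad∎$$

**Proof of Lemma 13.** Two identities for $\binom{k+1}{i}$ give
$$\frac{N_{k+1}}{N_k}=\mathbb E_{\mu_k}\frac{k+1}{k+1-|S|}=1+t\,\mu_k(|S|<F).\tag{12}$$
At $k=K$, the ratio tends to 1 as $t\to0$, and to $(K+1)/j>1/\rho_2$ as $t\to\infty$. So $t$ exists, and the first claim of (a) holds.

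(a) Since $(K+1)\rho_2\in[j+1,j+2]$, the first claim gives
$$\frac1{j+1}\le\mathbb E\frac{G}{j+G}\le\frac2{j+2}.$$
Thus $\mathbb EG\ge1/2$, and $\Pr(G\ge8)\le1/2$ for $j\ge4$. The mass function of $G$ is log-concave, so $\Pr(G\ge8m)\le\Pr(G\ge8)^m$ for integers $m\ge1$. Hence $\mathbb EG^2\lesssim1$ and $\Pr(G\ge1)\ge(\mathbb EG)^2/\mathbb EG^2\gtrsim1$. By (12), $1/\rho_2=1+t\Pr(G\ge1)$. So $t\asymp1/\rho$ and $\kappa\asymp\rho$.

(b) For $i\le F\le k$, the ratio $\binom ki/\binom kF$ is nonincreasing in $k$. So $\mu_k(|S|=F)$ is nondecreasing in $k$, and by (12), $N_{k+1}/N_k$ is nonincreasing. Therefore
$$\frac{B_{s+1}}{B_s}=\frac{n+s+1}{n_2+s+1}\cdot\frac{N_{K+s+1}}{N_{K+s}}$$
is nonincreasing in $s$. It equals $1/\rho$ at $s=0$. Hence $\rho^sB_s\le B_0$ for all $s>-j$.

(c) For $i\le3F/4$,
$$\frac{\mu_k(|S|=i+1)}{\mu_k(|S|=i)}=\frac{t(k-i)}{i+1}\ge\frac t4\ge2.$$
So $\mu_k(|S|<F/2)\lesssim2^{-F/4}$, which is below $1/n$ for $n$ large. ∎

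## Appendix B: Proofs for Section 4

**Proof of Theorem 1.** Adding a point changes $\Psi$ by at most 1. The output density of Algorithm 1 therefore changes by a factor of at most $e^\varepsilon$.

For Algorithm 2, let $|\mathcal D|=n+s$ and $\mathcal D'=\mathcal D+z$. Label the points so that repeated values are distinguished. If $s\le-j$, both runs return $\bot$ with probability at least $1-2^{1-j}\ge1-\delta$, by Lemma 13(b), and we are done.

Let $s>-j$. Both probabilities of $\bot$ lie in $[\rho,1]$, so their ratio is at most $e^\varepsilon$. Away from $\bot$, the output density is
$$p(b,T\mid\mathcal D)=c_s\sum_{(S_1,S)}t^{|S|}\,q(b\mid S_1)\,\tau(T\mid S_1\cup S),\qquad c_s=\pi_s/B_s.$$
Here $q$ is the density of Algorithm 1 and $\tau$ is the law of the marks. The sum is over *admissible* pairs, meaning that $|S_1|=n_1$, $S\subset O$ and $|S|\le F$. We use three facts:

- $c_{s+1}/c_s\in\{\rho,2\rho\}$.
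- Adding one point to $S_1\cup S$ multiplies $\tau$ by at most $1/\kappa$.
- Replacing one point of $S_1$ multiplies $q$ by at most $e^2$.

For fixed $b$ and $S_1\subset\mathcal D$, the set $O'$ computed from $\mathcal D'$ equals $O$ together with one more point $z^*$. Every pair admissible for $\mathcal D$ is thus admissible for $\mathcal D'$. Hence $p(\cdot\mid\mathcal D')\ge\rho\,p(\cdot\mid\mathcal D)$, which is one of the two privacy inequalities.

For the other, discard the terms of $p(\cdot\mid\mathcal D')$ with $|S|<F/2$. By Lemma 13(c), their total mass is at most $\delta$. Write $\Sigma$ for the sum in $p(b,T\mid\mathcal D)$, and divide the remaining pairs into three groups.

1. *Pairs with $z\notin S_1$ and $z^*\notin S$.* These are admissible for $\mathcal D$ and contribute at most $\Sigma$.

2. *Pairs with $z\notin S_1$ and $z^*\in S$.* The map $(S_1,S)\mapsto(S_1,S-z^*)$ is injective, and its images are admissible for $\mathcal D$. These pairs contribute at most $(t/\kappa)\Sigma$.

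3. *Pairs with $z\in S_1$.* For each $z'\in S$, the pair $(S_1-z+z',\,S-z')$ is admissible for $\mathcal D$, because its set of largest residuals is $O'-z'$. The original term is at most $e^2t/\kappa$ times the new one. Each pair has at least $F/2$ images, and each image has at most $n_1$ preimages. These pairs contribute at most $2e^2n_1t\Sigma/(F\kappa)$.

The retained density is therefore at most
$$\frac{2\rho}{\kappa}\Big(1+t+\frac{2e^2n_1t}{F}\Big)p(\cdot\mid\mathcal D)=e^\varepsilon p(\cdot\mid\mathcal D).\qquad∎$$

**Proof of Theorem 2.** By (9), $u(z)=\mathbb P_0(z\in\hat C)$ is feasible in (7). Since $\int u\,d\nu=\mathbb E\nu(\hat C)$, part 1 follows.

For part 2 we use a noisy histogram, a device that Cho and Awan (2026) use to exhibit undercoverage. Write $f=f_{\varepsilon,\delta}$. For large $y_0$, the function $\mathbf 1\{|y|\le y_0\}$ is strictly feasible. Mix a small amount of it into a nearly optimal $u$, and round positive values up to a fine geometric grid. Because $f$ is convex and nonincreasing, for any $\eta>0$ this yields a countably valued $u$ with
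$$\int f(u)\,dP<a,\qquad \int u\,d\nu\le V_{\varepsilon,\delta}(P)+\eta.$$

The measure $\nu+P$ is $\sigma$-finite and atomless. Partition the space into countably many cells of $(\nu+P)$-measure at most $n^{-5}$, with $u$ constant on each. The learner selects cells independently. An empty cell is selected with probability $u$, and an occupied cell with probability $1-f(u)$. Adding a point changes the status of at most one cell, so (1) shows that the learner is $(\varepsilon,\delta)$-DP. Let the score be 0 on selected cells and $1+|y|$ elsewhere.

Two training points share a cell with probability at most $n^{-3}$. Outside this event, the number of nonzero training scores can be coupled with a $\mathrm{Binomial}(n,\int f(u)\,dP)$ variable. By Hoeffding's inequality, $\Pr(\hat q>0)\le2n^{-3}$ for all sufficiently large $n$. When $\hat q>0$, the set adds to the selected cells only points with $|y|\le\max_i|Y_i|$. By Cauchy–Schwarz,
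$$\mathbb E\nu(\hat C)\le\int u\,d\nu+n^{-4}+2\big(2n^{-2}\,\mathbb EY^2\big)^{1/2}.$$
Let $n\to\infty$, with $\eta$ tending to zero slowly enough. ∎

**Proof of Corollary 3.** The function $f_{\varepsilon,0}$ has slope $-e^\varepsilon$ up to its fixed point $1/(1+e^\varepsilon)$, and slope $-e^{-\varepsilon}$ afterwards. The Lagrangian $u+e^\varepsilon p_\beta f_{\varepsilon,0}(u)/\varphi(r)$ is therefore minimized pointwise by
$$u=\begin{cases}1,&|y-\beta^\top x|\le r,\\ 1/(1+e^\varepsilon),&r<|y-\beta^\top x|\le\sqrt{r^2+4\varepsilon},\\ 0,&\text{otherwise.}\end{cases}$$
The left side of the equation for $r$ decreases from above 1 to 0 on $[0,\infty)$, so the equation has a unique positive solution. It says that this $u$ meets the constraint in (7) with equality. Hence $u$ is optimal, and its integral is the stated value. The strict inequality follows from Lemma 8 and part 2 of Theorem 2. ∎

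**Proof of Theorem 4.** The lower bound follows from Lemmas 8 and 9. Indeed, if $\varepsilon\ge\sqrt d/n$, then $\varepsilon+\delta\sqrt d\le2\varepsilon$. Otherwise the minimum in Lemma 9 is at least $1/2$.

For the upper bound, use Algorithm 1 and put $\sigma^2=1+\|b-\beta\|^2$. A fresh signed residual is $N(0,\sigma^2)$ given $b$, so $\hat q=\sigma Q^{-1}(M)$.

We bound $M$ by the binomial comparison of Steinke et al. (2023). Given $b$ and the other points, each $Z_i$ has density at most $e^{2\varepsilon}$ with respect to $P_\beta$. So, given $b$, the number of indices with $Q(R_i/\sigma)\le u$ is stochastically dominated by $\mathrm{Binomial}(n,\min\{1,e^{2\varepsilon}u\})$. It follows that, given $b$, $M$ stochastically dominates $U=e^{-2\varepsilon}\,\mathrm{Beta}(j,n+1-j)$.

A $\mathrm{Beta}(k,m+1-k)$ variable has mean $k/(m+1)$, and its reciprocal has mean $m/(k-1)$. Thus $\mathbb EU\gtrsim1$, $|\mathbb EU-\alpha|\lesssim\varepsilon+1/n$ and $v\le1/(j-1)\lesssim1/n$. Lemma 12 gives
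$$\mathbb E[\hat q\mid b]\le\sigma\big(z_\alpha+O(\varepsilon+1/n)\big).$$
Since $\sigma\le1+\|b-\beta\|^2/2$, Lemma 11 completes the upper bound. The rate is minimized, up to constants, at $\varepsilon=(d/n)^{2/3}$.

For split CP, $M$ given $b$ is exactly $\mathrm{Beta}(k,n_2+1-k)$ with $k=\lfloor\alpha(n_2+1)\rfloor$. The same calculation applies without the term $\varepsilon$. ∎

**Proof of Theorem 5.**

*Step 1: Lower bounds.* For $\varepsilon\le1$ and $\delta\le1/n$, Theorem 4 gives the bound $(d/n)^{2/3}$. For $\varepsilon>1$ and any $\delta$, Lemmas 9 and 10 give $d/n+(\Lambda/n)^{2/3}$. The smaller of these has the stated order.

For $\varepsilon\le1$ and arbitrary $\delta$, put $x=\varepsilon+\delta$. Lemmas 8 and 9 give
$$\Delta_{n,d}(\varepsilon,\delta)\gtrsim x+\min\{1,1/(nx)\}^2\gtrsim n^{-2/3}.$$

It remains to show that Algorithm 2 has excess length $O(d/n+(\Lambda/n)^{2/3})$.

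*Step 2: Reduction to an order statistic.* On $n$ points, the output is $\bot$ with probability $\rho$, independently of the data. In that case $\hat q\le\max_i|Y_i|$, which contributes $O(\rho\Lambda)$ to the expected length. From now on, condition on the other case.

Write $r_i=|Y_i-b^\top X_i|$, and let $q_0$ be the $j$-th largest residual among the points outside $S_1\cup S$. All points in $S_1\cup S$ lie in marked cells, and no score exceeds its residual. Hence
$$\hat q\le q_0+\max_i(r_i-5\Lambda)_+.$$
The last term has mean $O(1/n)$. Indeed, a signed residual at a point independent of $b$ is conditionally Gaussian with variance at most 5. For points of $S_1$, privacy inflates its law by a factor of at most $e$.

The test covariate falls in a marked cell with probability at most $\kappa+1/n\lesssim\rho$. The expected length is thus at most $2\mathbb Eq_0+O(\rho\Lambda)$.

*Step 3: Moments of the rank.* Rank the $n_2$ points outside $S_1$ by decreasing residual, and let $J$ be the rank of $q_0$. The ranks occupied by $S$ are drawn independently of the data and of $b$, so $J$ is independent of both.

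Given $G=F-|S|$, the ranks in $\{1,\dots,K\}$ outside $S$ form a uniform subset of size $j-1+G$. If $G=0$, then $J=K+1$. Otherwise
$$\Pr(J=k\mid G)=\binom{k-1}{j-1}\binom{K-k}{G-1}\Big/\binom{K}{j-1+G}.$$
In both cases, using Vandermonde's identity when $G\ge1$,
$$\mathbb E[J\mid G]=\frac{j(K+1)}{j+G},\qquad \mathbb E\Big[\frac1{J-1}\,\Big|\,G\Big]=\frac{j-1+G}{(j-1)K}.$$

*Step 4: Combination.* Let $\sigma^2=1+\|b-\beta\|^2$ and $U=Q(q_0/\sigma)$. Given $b$ and $J$, the variable $U$ is $\mathrm{Beta}(J,n_2+1-J)$. In particular it is independent of $b$. By Lemma 13(a),
$$\mathbb EU=\frac{j}{\rho_2(n_2+1)}=\alpha-\frac1n.$$
Since $j/(j+G)\le1-G/j+G^2/j^2$ and $\mathbb EG^2\lesssim1$,
$$\mathbb EU\cdot\mathbb E\frac1U\le\frac{K+1}{K}\Big(1-\frac{\mathbb EG}{j}+\frac{\mathbb EG^2}{j^2}\Big)\Big(1+\frac{\mathbb EG}{j-1}\Big)=1+O(j^{-2}).$$
Lemmas 11 and 12 now give
$$\mathbb Eq_0=\mathbb E\sigma\cdot\mathbb EQ^{-1}(U)\le z_\alpha+O(d/n+j^{-2}).$$
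The excess length is therefore $O(d/n+j^{-2}+j\Lambda/n)$. By (6), this is $O(d/n+(\Lambda/n)^{2/3})$. ∎

**Proof of Corollary 6.** If $a=0$, the set has infinite length. Raising $a$ only shrinks the set, so we may assume that $a>0$ and $f(a)=1-\alpha$. Then $a\le\alpha<1-\alpha$, and symmetry gives $f(1-\alpha)=a$.

The chord between these two points has slope $-1$. By convexity, $f$ has a supporting line at $a$ with slope $-e^\varepsilon$ for some $\varepsilon\ge0$. Thus
$$f(u)\ge1-\delta-e^\varepsilon u\quad\text{for all }u,\qquad \delta=\alpha-e^\varepsilon a.$$
Here $\delta\ge0$ because $f(0)\le1$. The learner is therefore $(\varepsilon,\delta)$-DP, and $a=e^{-\varepsilon}(\alpha-\delta)$. The last assertion of Theorem 5 applies. ∎

## References

Angelopoulos, A. N., Bates, S., Zrnic, T., and Jordan, M. I. (2022). Private prediction sets. *Harvard Data Science Review*, 4(2).

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

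Cai, T. T., Wang, Y., and Zhang, L. (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 49(5).

Cho, Y. H., and Awan, J. (2026). Beyond data splitting: Full-data conformal prediction by differential privacy. arXiv:2603.07522.

Cumings-Menon, R. (2022). Differentially private estimation via statistical depth. arXiv preprint.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 84(1).

Dwork, C., and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4).

Gill, R. D., and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Hegazy, M., Aolaritei, L., Jordan, M. I., and Dieuleveut, A. (2025). Valid selection among conformal sets. arXiv:2506.20173.

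Le Bars, B., and Humbert, P. (2025). On volume minimization in conformal regression. *ICML*.

Lei, J., and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *Journal of the Royal Statistical Society B*, 76(1).

McSherry, F., and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Papamichalis, M., Ruane, R., and Papamichalis, T. (2026). Replicable conformal prediction. arXiv:2608.23638.

Rousseeuw, P. J., and Hubert, M. (1999). Regression depth. *Journal of the American Statistical Association*, 94.

Steinke, T., Nasr, M., and Jagielski, M. (2023). Privacy auditing with one (1) training run. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, J., Zhang, C., Cai, Z., Kong, J., Jiang, B., Kong, L., and Kong, L. (2026). Differentially private conformal prediction. arXiv:2604.14621.

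Zrnic, T., and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *Annals of Statistics*, 51(4).
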